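# How Many Pricing Schemes Can a WiFi Market Support?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Providers of an identical wireless service may escape a price war by billing in different ways, one with a flat fee and another by the minute. We study how far this can go. Each of $n$ providers has zero marginal cost, is committed to a tariff format with nondecreasing total price and nonincreasing average price, and competes on the price level. Usage lies in $[1,R]$, and valuations are bounded but may have any shape. First, we show that a pure, mixed or correlated equilibrium with positive revenue requires $n\le(1+\frac12\sqrt{\ln R})^2$. The leading term $\frac14\ln R$ is tight. Second, we relate the number of providers to an inequality index of the subscribers' usage $X$,
$$I=\ln \mathbb E[X]-2\int_0^1\ln \mathbb E[X^\alpha]\,d\alpha .$$
Every profitable pure equilibrium has $n\le(1+o(1))I$ when $I$ is large compared with $1+\ln(1+\ln R)$. Truncated Pareto distributions with exponent in $(0,1)$ attain this bound for suitable valuations. For every log-concave distribution of log-usage, we construct formats that keep $\lfloor I/2\rfloor$ providers profitable. Finally, for inelastic users with independent valuations and under regularity conditions, we give a necessary and sufficient condition for a flat-rate provider and a usage-based provider to coexist. Under lognormal usage, the standard deviation of log-usage must reach a threshold of about $1.224$.

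## 1 Introduction

Public WiFi is close to a homogeneous good. Several providers may sell access to the same hotspots, and an extra minute costs almost nothing when capacity is abundant. The Bertrand model predicts zero revenue in such a market. What does distinguish the providers is how they bill: by the month, by the minute, or through a prepaid allowance.

Duan, Huang and Shou [1] argue that a global provider such as Skype charges by usage in order to soften competition with flat-rate local providers. In their analysis the local fee stays frozen after the global provider enters, and they describe the general oligopoly case as difficult. If a second pricing scheme makes room for a second provider, further schemes might make room for more. This leads to our first question: *How many providers of the same service can stay profitable through tariff differences alone, and which feature of the market sets this number?*

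The case of two providers is already delicate. Fishburn, Odlyzko and Siders [2], [3] let a flat-rate seller and a pay-per-use seller respond to each other. They found that a price war often follows, although some distributions of users admit a profitable equilibrium. This leads to our second question: *When can flat-rate and usage-based pricing coexist if both providers are free to change their prices?*

We study both questions in a two-stage game. Every provider has zero marginal cost and a fixed tariff format. The providers set price levels in Stage I, and the users choose providers and usage levels in Stage II. Our results are as follows. In the first three, usage lies in $[1,R]$ and valuations are bounded.

- *Too many formats lead to a price war.* In Section 3, we show that all revenue vanishes in every correlated equilibrium once $n>(1+\frac12\sqrt{\ln R})^2$. This holds for all formats and all populations. For a suitable population, $\lfloor\frac14\ln R\rfloor$ providers can collect the entire surplus in a pure equilibrium.

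- *Usage inequality limits the number of providers.* In Section 4, we bound the number of providers in a profitable pure equilibrium by the index $I$ of the subscribers' usage, up to an explicit error term. The bound involves only observable quantities.

- *The index gives the answer within a factor of two.* In Section 5, we construct a profitable pure equilibrium for every $2\le n\le I/2$ when log-usage has a log-concave density. The same formats work for all valuations whose marginal value stays bounded away from zero until satiation. Up to the error term, the largest viable number of providers is thus between $I/2$ and $I$. It is asymptotic to $I$ for truncated Pareto usage with exponent in $(0,1)$.

- *An exact test for flat-rate against usage-based pricing.* In Section 6, we consider inelastic users whose valuations are atomless, independent of usage, and bounded away from zero and infinity. Under a single-peakedness condition, a profitable equilibrium exists exactly when the peaks of two explicit functions are in the right order.

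### 1.1 Related Work

The literature closest to ours falls into two groups. The first studies pricing schemes as a means of differentiation. Besides [1]–[3], Choudhary [4] shows that sellers of an undifferentiated information good can profit by adopting different schemes. Bala and Carr [5] add a cost of monitoring usage, and Balasubramanian, Bhattacharya and Krishnan [6] add a psychological cost of being metered. Griva and Vettas [7] study two-part tariffs for a homogeneous product. The models in [2]–[7] are duopolies with particular schemes. Babaioff, Cai and Lucier [8] study a bundler facing single-item sellers, where the sellers differ in the goods they hold. We know of no earlier bound on the number of providers that general tariff formats can support.

The second group studies the robustness of the Bertrand outcome. Under bounded valuations, Jann and Schottmüller [9] prove zero profit in correlated equilibrium, and Xu, Zhang and Zhao [10] extend this to arbitrary market segmentation. Baye and Morgan [11] show that the conclusion can fail without boundedness. In these models all sellers quote prices in the same format. Our finite limit on the number of providers resembles the natural oligopolies of Shaked and Sutton [12], which arise from differences in quality.

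Several of our tools are borrowed. Discounting a price list by a random factor and integrating the buyer's utility comes from Balcan, Blum and Mansour [13] and Chawla, Teng and Tzamos [14]. We weight such discounts toward high prices, which plays the role of the highest-price arguments in [9], [10]. After a change of measure, the inequality in Lemma 2 is the known bound on the diversity of an interval (see Leinster and Roff [15]). Our constructions make the residual demand unit elastic, a device familiar from information design [16]. The index $I$ is an average of transformed Atkinson indices [17].

### 1.2 Taxonomy

We use the following terms in Sections 2–5.

- *Usage range:* A subscriber buys $x\in[1,R]$ units in a billing period, where one unit is the smallest billable amount. We write $L=\ln R$.

- *User:* There is a unit mass of users. Each has an upper semicontinuous valuation $v:[1,R]\to[0,\bar v]$, with a common bound $\bar v<\infty$. One example is the utility of [1] for a user who spends time $\tau$ in coverage,
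$$v(x)=\theta\tau\ln\big(1+k\min(x,\tau)/\tau\big).\tag{1}$$
Local users have large $\tau$ and travelers have small $\tau$. Sigmoid and step valuations are also allowed.

- *Format:* A function $t:[1,R]\to(0,\infty)$ such that $t(x)$ is nondecreasing and $t(x)/x$ is nonincreasing. Equivalently,
$$t(x)\le t(y)\max(1,x/y)\quad\text{for all }x,y.\tag{2}$$
Examples are the flat rate $1$, the usage-based tariff $x$, the two-part tariff $c+x$, the capped tariff $\min(x,c)$ and the allowance $\max(1,x/c)$. Formats are continuous, and a minimum of finitely many formats is a format.

- *Provider:* Each provider $i=1,\dots,n$ offers the same service at zero marginal cost and has a fixed format $t_i$. It chooses a price level $p_i\ge0$ and bills $p_it_i(x)$. Its revenue is $\pi_i(p)$.

- *Equilibrium:* A correlated equilibrium is a random price vector such that no provider, knowing its own price, gains by changing it. Mixed and pure Nash equilibria are special cases. An equilibrium is *profitable* if expected total revenue is positive. For $n\ge2$, zero prices always form an equilibrium, so the issue is whether a profitable one also exists.

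- *Market capacity:* For a distribution $F$ on $[1,R]$, $N(F)$ is the largest $n$ for which some population, tie-breaking rule and $n$ formats admit a profitable pure equilibrium in which the subscribers' usage has distribution $F$.

## 2 Price Competition with Fixed Formats

We begin with one inequality that every equilibrium satisfies. We derive it by backward induction, starting from a single user's response to a discount.

### 2.1 Stage II: Users' Responses to a Discount

A user chooses a provider $i$ and a usage $x$ to maximize $v(x)-p_it_i(x)$, or abstains and receives zero. Ties are resolved by any fixed measurable rule.

Suppose that at prices $p$ she buys $x$ from some provider and pays $b>0$. Take any provider $i$, possibly her own. She could have bought $x$ from $i$, so $b\le p_it_i(x)$.

Let $w(z)$ be her optimal payoff when $i$ alone changes its price to $z$. Each of her options gives a payoff that is affine in $z$, so $w$ is convex, nonincreasing and Lipschitz. The option she chooses at $z$ gives a supporting line of $w$. Hence she pays $-zw'(z)$ to provider $i$ for almost every $z$.

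Since $w(p_i)=v(x)-b$ and she can always buy $x$ from $i$,
$$w(z)-w(p_i)\ge\big(b-zt_i(x)\big)_+\qquad(0\le z\le p_i).$$
For any $\gamma>0$, integration by parts gives
$$-\int_0^{p_i}z^\gamma w'(z)\,dz=\gamma\int_0^{p_i}z^{\gamma-1}\big(w(z)-w(p_i)\big)dz\ \ge\ \gamma\int_0^{b/t_i(x)}z^{\gamma-1}\big(b-zt_i(x)\big)dz .$$
Evaluating the last integral and substituting $z=\lambda p_i$ in the first proves the following.

**Lemma 1.** *Suppose a user buys $x$ and pays $b$ at prices $p$. Let $b_i(\lambda)$ be her payment to provider $i$ when $p_i$ is replaced by $\lambda p_i$. For every $i$ and $\gamma>0$,*
$$p_i^\gamma\int_0^1\lambda^{\gamma-1}b_i(\lambda)\,d\lambda\ \ge\ \frac{b^{1+\gamma}}{(1+\gamma)\,t_i(x)^\gamma}.$$

The lemma is trivial for $b=0$. It allows the user to change her usage in any way after the discount.

### 2.2 Stage I: Providers' Pricing Choices

Fix a correlated equilibrium and $\gamma>0$. Define finite measures on $[1,R]$ by
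$$m_i(S)=\mathbb E\big[b^{1+\gamma}\,\mathbf 1\{\text{the user buys some }x\in S\text{ from }i\}\big],\qquad m=\sum_i m_i ,$$
where $b$ is the bill and the expectation is over prices and users.

Conditional on $p_i$, the price $\lambda p_i$ earns no more than $p_i$. Also, $p_i=b/t_i(x)$ on every sale by provider $i$. Thus, for each $\lambda\in(0,1)$,
$$\mathbb E\big[p_i^\gamma\pi_i(\lambda p_i,p_{-i})\big]\le\mathbb E\big[p_i^\gamma\pi_i(p)\big]=\int t_i^{-\gamma}dm_i .$$
Integrating against $\lambda^{\gamma-1}d\lambda$ and applying Lemma 1 to every subscriber gives the inequality we need.

**Proposition 1.** *In every correlated equilibrium, for every provider $i$ and every $\gamma>0$,*
$$\int t_i^{-\gamma}\,dm\ \le\ \Big(1+\frac1\gamma\Big)\int t_i^{-\gamma}\,dm_i .\tag{3}$$

In particular, either all providers earn positive revenue or none does.

## 3 Too Many Formats Lead to a Price War

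### 3.1 A Bound for All Populations

By (3), each provider must hold a substantial part of the weighted revenue near its own customers. The next lemma counts how many providers can do so at once.

**Lemma 2.** *Let $m$ be a finite nonzero measure on $[u_0,u_1]$ and let $\gamma>0$. Put*
$$\Psi(y)=\int e^{-\gamma(u-y)_+}\,dm(u).$$
*Then $\psi=\gamma^{-1}\ln\Psi$ is Lipschitz, its derivative $a$ lies in $[0,1]$, and*
$$\int\frac{dm}{\Psi}=1+\gamma\int_{u_0}^{u_1}a(1-a)\,du\ \le\ 1+\frac{\gamma(u_1-u_0)}4 .\tag{4}$$

Lemma 2 is proved in Appendix A.

Consider a profitable correlated equilibrium, so that $m\neq0$. View $m$ as a measure on log-usage in $[0,L]$. By (2), for every usage $x'$,
$$\int t_i^{-\gamma}dm\ \ge\ t_i(x')^{-\gamma}\,\Psi(\ln x').$$
Rearranging, integrating $x'$ against $m_i$ and using (3), we obtain
$$\int\frac{dm_i}{\Psi}\ \ge\ \frac{\int t_i^{-\gamma}dm_i}{\int t_i^{-\gamma}dm}\ \ge\ \frac{\gamma}{1+\gamma}.$$
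Summing over $i$ and applying (4) gives $n\le(1+1/\gamma)(1+\gamma L/4)$. We take $\gamma=2/\sqrt L$, or let $\gamma\to\infty$ if $L=0$.

**Theorem 1.** *For any population with bounded valuations and any $n$ formats on $[1,R]$, a profitable correlated equilibrium can exist only if*
$$n\le\Big(1+\tfrac12\sqrt{\ln R}\Big)^2 .$$

For $R=1$ the bound is $n\le1$, which is the Bertrand paradox. Three profitable providers require $R>8.5$, and four require $R>54$. With per-minute billing over thirty days, $R=43{,}200$, and no choice of formats keeps seven providers profitable.

### 3.2 Tightness of the Bound

Fix $\alpha\in(0,1)$, and let $X$ have the truncated Pareto density proportional to $x^{-1-\alpha}$ on $[1,R]$. A user of type $X$ values any usage $x\ge X$ at $X^\alpha$ and any smaller usage at zero. When indifferent, she buys $X$.

Divide $[0,L]$ into $n$ intervals of equal length. Let $t_i(x)=x^\alpha$ when $\ln x$ lies in the $i$th interval. Extend $t_i$ continuously, as a constant on the left and proportionally to $x$ on the right. Then $t_i$ is a format, and $t_i(x)=x^\alpha e^{h_i(\ln x)}$. The function $h_i$ vanishes on the $i$th interval and grows away from it, at rate $\alpha$ on the left and $1-\alpha$ on the right.

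Let all prices equal $1$. Every user then pays her full value. The measure $x^\alpha dF$ is uniform in $\ln x$, so each provider earns $L/n$ in suitable units. A higher price attracts nobody. The lower price $e^{-\delta}$ attracts only users with $h_i\le\delta$, and earns at most
$$e^{-\delta}\int_{\{h_i\le\delta\}}e^{h_i(u)}du\ \le\ e^{-\delta}\Big(\frac Ln+\frac{e^\delta-1}{\alpha(1-\alpha)}\Big).$$
This is at most $L/n$ whenever $n\le\alpha(1-\alpha)L$.

**Proposition 2.** *For this population and every $1\le n\le\alpha(1-\alpha)\ln R$, there are $n$ formats with a pure equilibrium in which the providers collect the entire surplus.*

Taking $\alpha=1/2$ shows that the leading term $\frac14\ln R$ of Theorem 1 is exact, for pure, mixed and correlated equilibria alike.

## 4 Usage Inequality Limits the Number of Providers

Theorem 1 uses only the range of usage. We now ask what a given distribution of usage can support.

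For $X\sim F$, let $\Lambda(\alpha)=\ln\mathbb E[X^\alpha]$, and define
$$I(F)=\Lambda(1)-2\int_0^1\Lambda(\alpha)\,d\alpha=\int_0^1\alpha(1-\alpha)\Lambda''(\alpha)\,d\alpha .\tag{5}$$
The two expressions agree by integration by parts. Since $\Lambda'$ is nondecreasing with values in $[0,L]$, we have $0\le I(F)\le L/4$. The index does not depend on the unit of usage, and it vanishes only when all subscribers use the same amount. For a lognormal distribution with log-variance $\sigma^2$, formula (5) gives $\sigma^2/6$.

**Theorem 2.** *Consider any population with bounded valuations, any $n$ formats on $[1,R]$, and any profitable pure equilibrium. Let $F$ be the distribution of usage among its subscribers, and let $\ell=\ln\big(3e(1+\ln R)\big)$. Then*
$$n\ \le\ 2+\Big(\sqrt{I(F)+2\ell}+\sqrt{6\ell}\Big)^2 .$$

Theorem 2 is proved in Appendix B. It gives $n\le(1+o(1))I(F)$ as $I(F)/\ell\to\infty$. Its constants are not optimized, and Theorem 1 is numerically stronger for moderate $R$.

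Section 3.2 suggests why the index has this form. Providers must earn comparable revenues, or the poorer ones would discount. Where the number of users falls like $x^{-\alpha}$, bills must therefore grow like $x^{\alpha}$. A discount then reaches lighter users at rate $1/\alpha$ and heavier users at rate $1/(1-\alpha)$. Each provider needs a niche of log-width $1/(\alpha(1-\alpha))$ to resist discounting, and (5) adds up these niches.

## 5 Profitable Formats for a Given Usage Distribution

In Proposition 2, the valuations were matched to the tariffs, and this ruled out price increases. We now construct equilibria in which competition rules them out, so that the exact valuations do not matter.

### 5.1 Stage II: Users' Provider Choices

Call a population *steep* if there is a $c>0$ with the following property. Each user has a satiation level $X\in[1,R]$ that maximizes her valuation, and
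$$v(X)-v(x)\ge c\,(X-x)\qquad\text{for }x\in\{0\}\cup[1,X],$$
where $v(0)=0$. The utility (1) qualifies with $X=\tau$ whenever $\theta k/(1+k)$ is bounded away from zero. Any correlation among $\theta$, $k$ and $\tau$ is allowed. We let indifferent users stop at $X$, which affects no payment.

By (2), $t(X)-t(x)\le t(1)(X-x)$ for $1\le x\le X$, and $t(X)\le t(1)X$. Hence, if $p_jt_j(1)<c$ for all $j$, every user buys exactly $X$ from a provider whose bill for $X$ is lowest.

### 5.2 Stage I: Providers' Formats and Prices

Let $X$ have distribution $F$ with density $f$. We assume that $x^{3/2}f(x)$ is *unimodal*: it is nondecreasing up to some $x_0\in[1,R]$ and nondecreasing afterwards. Let $\kappa$ be its value at $x_0$.

**Lemma 3.** *Under this assumption there is a format $T$ such that, almost everywhere,*
$$Tf\le(\ln T)'\quad\text{and}\quad Tf\le\big(\ln(x/T)\big)',\tag{6}$$
*and such that $S:=\int_1^RTf\,dx\ \ge\ \ln\big(\mathbb E[X]/(4\kappa^2)\big)$.*

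Lemma 3 is proved in Appendix C.

Take any $n\ge2$ with $2(n-1)\le S$. We place a user with satiation level $x$ at the point
$$r(x)=\frac{2(n-1)}{S}\int_1^xTf\,dy\ \in\ [0,2n-2].$$
The measure $T\,dF$ is uniform in the coordinate $r$. Give provider $i$ the niche $C_i=[2i-3,2i-1]\cap[0,2n-2]$ and the tariff
$$t_i(x)=T(x)\,e^{h_i(r(x))},\qquad h_i(r)=\operatorname{dist}(r,C_i).$$
Since $h_i$ is 1-Lipschitz and $r'\le Tf$, (6) shows that $t_i$ and $x/t_i$ are both nondecreasing. So $t_i$ is a format. In effect, the formats turn the market into a Hotelling line.

Let all providers charge $\varepsilon>0$, where $e\,\varepsilon\max_jt_j(1)<c$. In suitable units, provider $i$ earns the length $\nu$ of its niche. This length is also its number of neighbors: $\nu=1$ for the two end providers and $\nu=2$ for the others.

Suppose provider $i$ deviates to $\varepsilon e^{\delta}$. Ties occur only at finitely many values of $r$ and can be ignored. There are three regimes.

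- *Lower price ($\delta<0$):* It wins the users with $h_i<-\delta$, and earns at most $e^{\delta}\big(\nu+\nu(e^{-\delta}-1)\big)=\nu$.

- *Moderately higher price ($0\le\delta\le1$):* It keeps the users of $C_i$ who are farther than $\delta$ from every other niche, and earns $e^\delta\nu(1-\delta)\le\nu$.

- *Much higher price ($\delta>1$):* Since $\min_{j\ne i}h_j\le1$ everywhere, some rival is strictly cheaper at every usage level. It earns nothing.

A zero price also earns nothing, so no deviation is profitable.

**Theorem 3.** *Suppose $x^{3/2}f(x)$ is unimodal on $[1,R]$ with maximum $\kappa$, and*
$$2\le n\le1+\frac12\ln\frac{\mathbb E[X]}{4\kappa^2}.$$
*Then there are $n$ formats, depending only on $F$ and $n$, with the following property. For every steep population with satiation distribution $F$, they admit a profitable pure equilibrium in which every user buys her satiation level.*

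### 5.3 The Capacity of a Market

Comparing Theorem 3 with Theorem 2 gives our main result.

**Theorem 4.** *Let $F$ be a distribution on $[1,R]$ under which $\ln X$ has a log-concave density. With $\ell$ as in Theorem 2,*
$$\Big\lfloor\frac{I(F)}2\Big\rfloor\ \le\ N(F)\ \le\ I(F)+O\Big(\sqrt{\ell\,I(F)}+\ell\Big),$$
*where the implied constant is absolute. Every $n$ with $2\le n\le I(F)/2$ satisfies the hypotheses of Theorem 3. Moreover:*

*(a) For the truncated Pareto distribution with a fixed exponent $\alpha\in(0,1)$, both $N(F)$ and $I(F)$ are asymptotic to $\alpha(1-\alpha)\ln R$ as $R\to\infty$.*

*(b) Let $\ln X$ be normal with mean and variance $\sigma^2$, conditioned on $[0,3\sigma^2]$. For large $\sigma$,*
$$\frac{\sigma^2}8\ \le\ N(F)\ \le\ \frac{\sigma^2}6+O\big(\sigma\sqrt{\ln\sigma}\big).$$

Theorem 4 is proved in Appendix D. Neither the number of users nor the size of their valuations appears in the bounds. A market makes room for more pricing schemes only when its usage becomes more unequal.

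## 6 Competition Between Flat-rate and Usage-based Pricing

We return to the two schemes of [1]. One provider charges a flat fee $P$, and the other charges $p$ per unit. They offer the same coverage and do not share revenue. In this section usage is not confined to $[1,R]$, and the proofs are independent of the earlier sections.

### 6.1 A Market with Local Users Only

The local users of [1] choose $d\in[0,1]$ and have utility $\theta\ln(1+kd)$. They differ in their valuations but have the same satiation level.

**Proposition 3.** *For any distribution of $(\theta,k)$ on a bounded subset of $[0,\infty)\times(0,\infty)$, the duopoly with these users has no profitable pure equilibrium.*

Proposition 3 is proved in Appendix E. Once the flat fee can respond, the difference between the two schemes does not by itself sustain stable positive prices for these users.

### 6.2 A Market with Unequal Usage

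Following [2], [3], suppose that a user needs $X>0$ units and will pay at most $W$ for them. She takes the cheaper of $P$ and $pX$ if it does not exceed $W$. Define
$$Y_F(z)=z\Pr[X>z],\qquad Y_U(z)=\frac{\mathbb E[X\mathbf 1\{X\le z\}]}{z}.$$
When everybody buys, $Y_F(P/p)$ and $Y_U(P/p)$ are the two providers' revenues, each divided by the rival's price.

**Theorem 5.** *Let $X$ have a positive density on $(0,\infty)$. Suppose $Y_F$ and $Y_U$ are strictly increasing up to peaks $z_F$ and $z_U$, respectively, and strictly decreasing afterwards. Let $W$ be atomless, independent of $X$, and supported in $[w_0,w_1]$ with $0<w_0<w_1<\infty$. Then a profitable mixed Nash equilibrium exists if and only if $z_F\ge z_U$.*

Theorem 5 is also proved in Appendix E. At low prices the flat-rate provider aims for the ratio $P/p=z_F$, and its rival aims for $P/p=z_U$. If $z_F<z_U$, each reaches its target by cutting its price, which is the kind of spiral described in [2], [3]. The condition does not depend on the distribution of $W$.

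For exponential usage with mean one, $Y_F(z)=ze^{-z}$ and $Y_U(z)=(1-(1+z)e^{-z})/z$. The peaks are $z_F=1$ and $z_U\approx1.79$.

For lognormal usage, normalize $\ln X$ to have mean zero and variance $\sigma^2$. Let $\Phi$ be the standard normal distribution function, and let $\zeta=\Phi'/(1-\Phi)$ be its hazard rate. Then
$$Y_F(e^{\sigma y})=e^{\sigma y}\big(1-\Phi(y)\big),\qquad Y_U(e^{\sigma y})=e^{-\sigma^2/2}\,Y_F\big(e^{\sigma(\sigma-y)}\big).$$
The peaks are at $y_F=\zeta^{-1}(\sigma)$ and $y_U=\sigma-y_F$. So $z_F\ge z_U$ exactly when $\zeta(\sigma/2)\le\sigma$. Since $0<\zeta'<1$, this is a threshold condition on $\sigma$.

**Observation 1.** *Under the assumptions of Theorem 5 on $W$, exponential usage gives zero revenue in every equilibrium. Lognormal usage admits a profitable equilibrium exactly when $\sigma\ge\sigma^*$, where $\sigma^*\approx1.224$ solves $\zeta(\sigma^*/2)=\sigma^*$.*

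This suggests a second role for the travelers of [1]. Besides bringing extra revenue, they make usage more unequal, and unequal usage is what lets the two schemes coexist.

## 7 Conclusion

Tariff formats can replace physical differentiation, but only for a limited number of providers. Over all populations with bounded valuations, the limit is $(\frac14+o(1))\ln R$, even for correlated equilibria. For pure equilibria and a given log-concave distribution of log-usage, it lies between $\lfloor I/2\rfloor$ and $I$, up to the error term of Theorem 2.

Several questions remain open. First, we have not closed the factor of two, and for lognormal usage we only know that the coefficient of $\sigma^2$ lies between $1/8$ and $1/6$. Second, Theorem 2 covers pure equilibria only. Third, our constructions use formats that need not be concave, so concave formats may have smaller sharp constants. Finally, we assume commitment to formats, equal coverage and no congestion. It would be useful to know how the bounds change when these assumptions are relaxed.

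## Appendix A: Proof of Lemma 2

Let
$$H(y)=e^{\gamma y}\int_{(y,\infty)}e^{-\gamma u}\,dm(u).$$
Then $\Psi(y)=m((-\infty,y])+H(y)$, and $dH=\gamma H\,dy-dm$ as measures. Hence $d\Psi=\gamma H\,dy$. So $\Psi$ is positive and locally Lipschitz, and $\psi'=a:=H/\Psi\in[0,1]$ almost everywhere.

Since $\Psi$ is continuous, the product rule gives
$$da=\frac{dH}{\Psi}-\gamma a^2\,dy=\gamma a(1-a)\,dy-\frac{dm}{\Psi}.$$
We have $a=1$ to the left of $u_0$, and $a(u_1)=0$. Integrating over the closed interval $[u_0,u_1]$ gives the identity in (4). The inequality follows from $a(1-a)\le1/4$. ∎

## Appendix B: Proof of Theorem 2

The case $R=1$ follows from Theorem 1, so let $L>0$. Some user pays a positive bill, so all prices are positive. A subscriber with usage $x$ pays $T(x)=\min_ip_it_i(x)$. Since $T$ is a format, the functions
$$A(u)=\ln T(e^u),\qquad B(u)=u-A(u)$$
are continuous and nondecreasing on $[0,L]$.

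Let $\rho_i$ be provider $i$'s revenue as a measure on log-usage, divided by total revenue. Let $s_i$ be its total mass. Then $\rho=\sum_i\rho_i$ is a probability measure, proportional to $e^{A}$ times the distribution of $\ln X$. The proof has four parts.

### B.1 Every Provider Has a Sizable Share

For $\gamma>0$, define
$$\chi(y,u)=\exp\big(\gamma[A(u)-A(y)-(u-y)_+]\big).$$
The bracket equals $A(u)-A(y)$ for $u\le y$, and $B(y)-B(u)$ for $u\ge y$. Hence $e^{-\gamma L}\le\chi\le1$ and $\chi(y,y)=1$.

Dividing (3) by $p_i^\gamma$ and by total revenue gives
$$\int\Big(\frac{T(e^u)}{p_it_i(e^u)}\Big)^\gamma d\rho(u)\le\Big(1+\frac1\gamma\Big)s_i .$$
In particular $s_i>0$. For $\rho_i$-almost every $y$ we have $p_it_i(e^y)=T(e^y)$, and then (2) gives
$$\int\chi(y,u)\,d\rho(u)\le\Big(1+\frac1\gamma\Big)s_i .\tag{7}$$
Taking $\gamma=1/L$ in (7) shows that
$$s_i\ge\eta:=\frac1{e(1+L)}\qquad\text{for all }i.\tag{8}$$
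Note that $\eta<1/2$ and $\ell=\ln(3/\eta)$. From now on, $\gamma>0$ is arbitrary again.

### B.2 Trimming the Tails

Let $u_0$ be the smallest $u$ with $\rho([0,u])\ge\eta$, and let $u_1$ be the largest $u$ with $\rho([u,L])\ge\eta$. The sets $[0,u_0)$ and $(u_1,L]$ each have mass at most $\eta$. As $2\eta<1$, we have $u_0\le u_1$.

Put $J=[u_0,u_1]$. Form $\tilde\rho$ from $\rho$ by moving the mass outside $J$ to the nearest endpoint of $J$, and let
$$K(y)=\int\chi(y,u)\,d\tilde\rho(u).$$
Each endpoint has $\tilde\rho$-mass at least $\eta$, so
$$K\le1,\qquad K(u_0)\ge\eta,\qquad K(u_1)\ge\eta.\tag{9}$$

We moved mass at most $2\eta\le2s_i$. By (7), $K(y)\le(3+1/\gamma)s_i$ for $\rho_i$-almost every $y$. Using (8) outside $J$, and $\rho\le\tilde\rho$ on $J$, we get
$$n=\sum_i\int\frac{d\rho_i}{s_i}\ \le\ 2+\Big(3+\frac1\gamma\Big)\int\frac{d\tilde\rho}{K}.$$
Apply Lemma 2 to the measure $e^{\gamma A}\tilde\rho$. For this measure $\Psi=e^{\gamma A}K$, so $\psi=A+\gamma^{-1}\ln K$. With $a=\psi'$,
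$$n\le2+\Big(3+\frac1\gamma\Big)\Big(1+\gamma\int_Ja(1-a)\,du\Big).\tag{10}$$

### B.3 Bounding the Integral

For $\beta\in[0,1]$, let
$$G(\beta)=\max_{u\in J}\big(\beta u-A(u)\big),\qquad \Gamma=G(0)+G(1)-2\int_0^1G(\beta)\,d\beta .$$
By the monotonicity of $A$ and $B$, we have $G(0)=-A(u_0)$ and $G(1)=B(u_1)$. Let $u_\beta$ be the smallest maximizer in $G(\beta)$. It is nondecreasing in $\beta$, hence measurable.

For $a\in[0,1]$, the integral $\int_\Omega(\beta-a)\,d\beta$ over measurable sets $\Omega\subseteq[0,1]$ is smallest at $\Omega=[0,a]$, where it equals $-a^2/2$. So for every such $\Omega$,
$$a(1-a)\le a+2\int_\Omega(\beta-a)\,d\beta .$$
At each $u\in J$, apply this with $a=a(u)$ and $\Omega=\{\beta:u_\beta<u\}$. Integrating over $J$ and exchanging the order of integration,
$$\begin{aligned}\int_Ja(1-a)\,du&\le\psi(u_1)-\psi(u_0)+2\int_0^1\big[\beta(u_1-u_\beta)-\psi(u_1)+\psi(u_\beta)\big]d\beta\\&=-\psi(u_0)+\big(u_1-\psi(u_1)\big)-2\int_0^1\big(\beta u_\beta-\psi(u_\beta)\big)d\beta .\end{aligned}$$
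By (9), $\psi\le A$ on $J$, and $\psi\ge A-\gamma^{-1}\ln(1/\eta)$ at both endpoints. Therefore
$$\int_Ja(1-a)\,du\le\Gamma+\frac2\gamma\ln\frac1\eta .\tag{11}$$

### B.4 Comparing with the Index

Let
$$Z(\beta)=\int e^{\beta u-A(u)}d\rho(u)=\int e^{\beta B-(1-\beta)A}\,d\rho .$$
This is a constant multiple of $\mathbb E[X^\beta]$, so
$$I(F)=\ln Z(0)+\ln Z(1)-2\int_0^1\ln Z(\beta)\,d\beta .$$
Put $z_j=Z(j)e^{-G(j)}/\eta$ for $j=0,1$. The intervals $[0,u_0]$ and $[u_1,L]$ each have $\rho$-mass at least $\eta$, so $z_0,z_1\ge1$. We split $Z(\beta)$ into three parts.

- The part on $J$ is at most $e^{G(\beta)}$.
- To the left of $J$ we have $B\le B(u_0)$. By Jensen's inequality, this part is at most
$$e^{\beta B(u_0)}Z(0)^{1-\beta}=e^{\beta u_0-A(u_0)}(\eta z_0)^{1-\beta}\le e^{G(\beta)}z_0^{1-\beta}.$$
- To the right of $J$ we have $A\ge A(u_1)$. In the same way, this part is at most
$$e^{-(1-\beta)A(u_1)}Z(1)^{\beta}=e^{\beta u_1-A(u_1)}(\eta z_1)^{\beta}\le e^{G(\beta)}z_1^{\beta}.$$

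Hence $Z(\beta)\le3e^{G(\beta)}z_0^{1-\beta}z_1^\beta$. Taking logarithms and integrating over $\beta$ gives
$$\Gamma\le I(F)+2\ln(3/\eta)=I(F)+2\ell .$$
We substitute this and (11) into (10). Since $1+2\ln(1/\eta)\le2\ell$,
$$n\le2+\Big(3+\frac1\gamma\Big)\Big(\gamma\big(I(F)+2\ell\big)+2\ell\Big).$$
The choice $\gamma^2=2\ell/\big(3(I(F)+2\ell)\big)$ gives the theorem. ∎

## Appendix C: Proof of Lemma 3

Write $q(x)=x^{3/2}f(x)$, so that $\kappa=q(x_0)$. Define the positive, absolutely continuous function
$$\varphi(x)=\begin{cases}\dfrac{2\kappa}{\sqrt{x_0}}+\displaystyle\int_x^{x_0}f(y)\,dy,&x\le x_0,\\[3mm]\dfrac1x\Big(2\kappa\sqrt{x_0}+\displaystyle\int_{x_0}^xyf(y)\,dy\Big),&x\ge x_0,\end{cases}$$
and let $T=1/\varphi$.

By unimodality, $q(y)\ge q(x)$ for all $y$ between $x$ and $x_0$. Replacing both $\kappa$ and $q(y)$ by $q(x)$ in either case gives
$$\varphi(x)\ge\frac{2q(x)}{\sqrt x}=2xf(x).$$
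We can now bound the derivatives almost everywhere.

- For $x<x_0$, we have $-\varphi'=f$ and $(x\varphi)'=\varphi-xf\ge xf$.
- For $x>x_0$, we have $(x\varphi)'=xf$ and $-x\varphi'=\varphi-xf\ge xf$.

Thus $-\varphi'/\varphi\ge f/\varphi$ and $(x\varphi)'/(x\varphi)\ge f/\varphi$. This is (6), and it implies that $T$ is a format.

Using the equality in each of the two cases,
$$S=\int_1^R\frac f\varphi\,dx=\ln\frac{\varphi(1)}{\varphi(x_0)}+\ln\frac{R\varphi(R)}{x_0\varphi(x_0)}=\ln\frac{\varphi(1)\cdot R\varphi(R)}{4\kappa^2}.$$
Finally, $f(y)\le\kappa y^{-3/2}$ gives
$$\int_{x_0}^Rf\,dy\le\frac{2\kappa}{\sqrt{x_0}},\qquad\int_1^{x_0}yf\,dy\le2\kappa\sqrt{x_0}.$$
Hence $\varphi(1)\ge1$ and $R\varphi(R)\ge\mathbb E[X]$, which proves the bound on $S$. ∎

## Appendix D: Proof of Theorem 4

The upper bound is Theorem 2. We prove the lower bound and then treat the two examples.

### D.1 The Lower Bound

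We always have $N(F)\ge1$. To see this, take one flat-rate provider and users who value their need $X\sim F$ at $1$ and buy exactly $X$ when indifferent. It remains to treat $2\le n\le I(F)/2$, so that $I(F)\ge4$.

Let $g(u)=e^{3u/2}f(e^u)$, extended by zero outside $[0,L]$. This is $e^{u/2}$ times the density of $\ln X$. It is therefore log-concave, and in particular unimodal. We take its upper semicontinuous version, which attains its maximum $\kappa$ at some $u^*$. Put
$$\omega=\frac1\kappa\int g\,du=\frac{\mathbb E[\sqrt X]}{\kappa},\qquad D=\Lambda(1)-2\Lambda(\tfrac12).$$
By the convexity of $\Lambda$, we have $D\ge I(F)\ge4$. We claim that $\omega\ge1$.

If $g(u)=\kappa e^{-s}$, log-concavity on the segment from $u^*$ to $u$ gives
$$\omega\ge|u-u^*|\int_0^1e^{-s\xi}d\xi\ge\frac{|u-u^*|}{1+s}.$$
So $g(u)\le\kappa\,e^{1-|u-u^*|/\omega}$ for all $u$. If $\omega<1$, then for either sign,
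$$\frac{\int g(u)\,e^{\pm(u-u^*)/2}du}{\int g\,du}\le\frac{2e}{1-\omega^2/4}\le\frac{8e}3<e^2 .$$
The product of these two ratios is $\mathbb E[X]/\mathbb E[\sqrt X]^2=e^D$. This would give $D<4$, a contradiction.

Thus $\kappa\le\mathbb E[\sqrt X]$, and
$$1+\frac12\ln\frac{\mathbb E[X]}{4\kappa^2}\ \ge\ 1+\frac D2-\ln2\ \ge\ \frac{I(F)}2 .$$
Theorem 3 applies, for instance to the steep population $v(x)=\min(x,X)$.

### D.2 Pareto Usage

Here $\mathbb E[X^\beta]$ is a constant multiple of $M(\beta)=\int_0^Le^{(\beta-\alpha)u}du$. For $L\ge1$ and $\beta\in[0,1]$,
$$-1\le\ln M(\beta)-(\beta-\alpha)_+L\le\ln L .$$
Hence
$$I(F)=(1-\alpha)L-(1-\alpha)^2L+O(1+\ln L)=\alpha(1-\alpha)L+O(1+\ln L).$$
Proposition 2 gives $N(F)\ge\lfloor\alpha(1-\alpha)L\rfloor$. Theorem 2 gives the matching upper bound, since $\ell=O(1+\ln L)$.

### D.3 Lognormal Usage

Weighting by $X^\beta$ moves the mean of the normal distribution to $(1+\beta)\sigma^2$. For $\beta\in[0,1]$, this is at least $\sigma$ standard deviations from both ends of $[0,3\sigma^2]$. So, uniformly in $\beta\in[0,1]$,
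$$\Lambda(\beta)=\beta\sigma^2+\beta^2\sigma^2/2+o(1).$$
Thus $I(F)=\sigma^2/6+o(1)$. With $L=3\sigma^2$ we have $\ell=O(\ln\sigma)$, and Theorem 2 gives the upper bound.

The function $g$ peaks at $u=3\sigma^2/2$, where $\kappa=(1+o(1))\,e^{5\sigma^2/8}/(\sigma\sqrt{2\pi})$. Therefore
$$\ln\frac{\mathbb E[X]}{4\kappa^2}=\frac{\sigma^2}4+\ln\frac{\pi\sigma^2}2+o(1),$$
and Theorem 3 gives the lower bound. ∎

## Appendix E: Proofs of Proposition 3 and Theorem 5

### E.1 Proof of Proposition 3

Suppose $(P,p)$ is a profitable pure equilibrium. Then $P,p>0$, and a positive mass of users has $\theta>0$. Each provider could earn positive revenue with a small enough price, so both earn positive revenue.

A flat-rate subscriber could obtain $d=1$ from the other provider for $p$, so $P\le p$. A customer of the usage-based provider pays $\min\{p,(\theta-p/k)_+\}$, which is continuous in $p$. There are two cases.

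- *$P=p$.* For every flat-rate subscriber, $d=1$ is also optimal at the unit price $p$. A slight reduction of $p$ wins all these subscribers at payments close to $P$, and loses arbitrarily little on the existing customers.

- *$P<p$.* A paying customer of the usage-based provider pays at most $P$, because $P$ would buy her full usage. Her payment is therefore $\theta-p/k\le P$. At any $p'\in(P,p)$ she stays and pays $\min\{p',\theta-p'/k\}$, which is strictly more.

In both cases the usage-based provider has a profitable deviation. ∎

### E.2 Necessity in Theorem 5

Both revenues vanish if either price is zero. For $P,p>0$, write $C=\min(P,W)$. By independence, the revenues are
$$\pi_F=\Pr[W\ge P]\;p\,Y_F(P/p),\qquad \pi_U=\mathbb E\big[C\,Y_U(C/p)\big].\tag{12}$$

In a profitable mixed equilibrium, each price is positive with positive probability. The fee $w_0$ then earns positive revenue, so almost every equilibrium fee does too. In particular $P\le w_1$ almost surely. Let $\bar P\in(0,w_1]$ and $\bar p$ be the essential suprema of the two prices.

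For $p\ge\bar P/z_U$, we have $C/p\le z_U$ almost surely. By (12), the usage-based provider's expected revenue is strictly decreasing in this range. Hence $\bar p\le\bar P/z_U$.

For $P\ge z_F\bar p$, we have $P/p\ge z_F$ for almost every positive rival price. By (12), the flat-rate provider's expected revenue is strictly decreasing in this range wherever it is positive. Hence $\bar P\le z_F\bar p$.

Together these give $\bar P\le(z_F/z_U)\bar P$, so $z_F\ge z_U$.

### E.3 Sufficiency in Theorem 5

Let $z_F\ge z_U$, and restrict the prices to
$$P\in[w_0,w_1],\qquad p\in[w_0/z_F,\;w_1/z_U].$$
Both intervals are nonempty. The revenues (12) are continuous on this rectangle because $X$ and $W$ are atomless. A two-player game with compact intervals as strategy sets and continuous payoffs has a mixed Nash equilibrium [18]. We check that no price outside these intervals does better against it.

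- For $P\le w_0$, we have $\Pr[W\ge P]=1$ and $P/p\le z_F$. So $P$ earns no more than $w_0$.
- A fee $P>w_1$ earns nothing.
- For $p\le w_0/z_F$, we have $C/p\ge z_F\ge z_U$. So $p$ earns no more than $w_0/z_F$.
- For $p\ge w_1/z_U$, we have $C/p\le z_U$. So $p$ earns no more than $w_1/z_U$.

The equilibrium of the restricted game is therefore an equilibrium of the full game. It is profitable because $\pi_U>0$ throughout the rectangle. ∎
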